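# A Short Proof of the Design-Based Central Limit Theorem for Baseline Subgroup Estimators in RCTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory justifies regression estimators for randomized controlled trials (RCTs) using only the random assignment. This article gives a short proof of Schochet's finite population central limit theorem for covariate-adjusted subgroup effects. One projection identity shows that each subgroup estimator is a weighted sum of the treatment indicators, up to an error of the order of the largest residual divided by the sample size. The proof needs no ratio expansions, no limit for the estimated covariate coefficients, and no regularity conditions on the covariates. The only central limit theorem it cites is Lindeberg's, for independent summands. We also find that the original argument tacitly uses a nondegenerate variance. A counterexample shows that some such condition is necessary, and we prove the theorem under a weaker one.

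**Keywords**: Randomized controlled trials; subgroup analyses; regression adjustment; finite population central limit theorems

## 1. Introduction

Design-based methods are now a standard way to analyze average treatment effects (ATEs) in randomized controlled trials (RCTs). They follow Neyman [1] and Rubin [2] in holding potential outcomes fixed, so that all randomness comes from the assignment of treatments.

Schochet [3] brought these methods to subgroups defined at baseline. His Theorem 1 is a central limit theorem (CLT) for the ordinary least squares (OLS) estimator from a model with an intercept and a treatment effect for each subgroup, and with covariate slopes shared by all subgroups. His motivating example is a New York City voucher experiment, where effects for African American and Latino students are estimated with adjustment for baseline test scores.

Two features make this estimator look hard to analyze. First, the number of subgroup members in each research group is random, so subgroup means are ratios. Second, the slopes are estimated from the full sample. The proof in [3] treats these features in turn. It finds the limit of the entire coefficient vector, proves a CLT for one ratio mean and then for a difference of two, and finally uses CLTs for the covariate means to substitute the estimated slopes.

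This article handles both features in one step. The subgroup indicators and covariates span a space that is *nonrandom* and has bounded dimension. After projecting out this space, we are left with one linear equation for the subgroup effects. Its leading term is a weighted sum of the treatment indicators, and a single variance formula bounds all other terms.

One qualification is needed. The theorem in [3] divides by a standard deviation that its conditions allow to be much smaller than $n^{-1/2}$, and in that case the printed statement can be false. Under a subset of the printed conditions, we prove consistency and the CLT on the $\sqrt n$ scale without qualification. We prove the standardized CLT whenever the limiting variance is positive, which the last step of the original proof requires, and also in a range of degenerate cases.

Section 2 reviews earlier work. Section 3 sets out the framework and the theorem, Section 4 gives the counterexample, and Section 5 concludes. The complete proof is in Supplement A.

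## 2. Related work

Design-based CLTs for regression estimators of full sample ATEs were developed by Freedman [4], Lin [5], and Li and Ding [6], among others. The closest work to ours is Schochet [3], whose proof adapts the ratio arguments of Schochet et al. [7]. It invokes a weak law from Scott and Wu [8] and two finite population CLTs stated in [6], one of which rests on a vector CLT for rank statistics. We invoke none of these results.

Our proof uses two classical ideas. The first is partial regression, due to Frisch and Waugh [9] and Lovell [10]. It has been applied in design-based settings by Freedman [4], Abadie et al. [11], and Zhao and Ding [12], under conditions on fourth or higher moments. Freedman also isolates a second-order term of size $1/n$. The second idea is Hájek's coupling of simple random sampling with independent sampling [13]. Our Lemma A1 is a form of the Erdős–Rényi–Hájek theorem [13,14], and we include Hájek's argument to keep the article self-contained.

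Finally, Lei and Ding [15] use the hat matrix to study the interacted full sample estimator, under a condition on its largest diagonal entry. They also write the Neyman variance as a single sum of squares, as we do. What we add is the observation that, for the pooled subgroup model, the *trace* of the hat matrix is enough to control the adjustment, and that the normal equations absorb the random subgroup sizes.

## 3. Design-based subgroup analysis under complete randomization

Consider $n$ persons, of whom $n^1=np$ are treated and $n^0=nq$ are controls, where $q=1-p$. Let $T_i$ be the treatment indicator and $\tilde T_i=T_i-p$. Each person has a fixed $1\times V$ covariate vector $\mathbf x_i$ and belongs to exactly one of $K$ baseline subgroups, with indicators $G_{ik}$. Subgroup $k$ has size $n_k$ and share $\pi_k=n_k/n$. The integers $K\ge1$ and $V\ge0$ are fixed. We keep the condition labels of [3]:

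*(C1) No interference or hidden treatment versions*: Person $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$, and we observe $y_i=Y_i(T_i)$.

*(C2) Complete randomization*: All treatment groups of size $n^1$ are equally likely.

Writing $\bar Y_k(t)$ and $\bar{\mathbf x}_k$ for means over subgroup $k$, the estimand is $\tau_k=\bar Y_k(1)-\bar Y_k(0)$.

### 3.1. ATE estimators

For person $i$ in subgroup $k$, define

$$\tilde{\mathbf x}_i=\mathbf x_i-\bar{\mathbf x}_k,\qquad \varepsilon_i(t)=Y_i(t)-\bar Y_k(t)-\tilde{\mathbf x}_i\boldsymbol\beta, \tag{1}$$

where $\boldsymbol\beta$ is a least squares coefficient from the full population regression of $pY_i(1)+qY_i(0)$ on $\tilde{\mathbf x}_i$. The residuals $\varepsilon_i(t)$ sum to zero within each subgroup. With $\alpha_k=p\bar Y_k(1)+q\bar Y_k(0)$ and $e_i=\varepsilon_i(T_i)$, the following is an identity:

$$y_i=\sum_{k=1}^K\tau_kG_{ik}\tilde T_i+\sum_{k=1}^K\alpha_kG_{ik}+\tilde{\mathbf x}_i\boldsymbol\beta+e_i. \tag{2}$$

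The estimator $\hat\tau_k^x$ is the OLS coefficient on $G_{ik}\tilde T_i$ in (2). We show that, with probability tending to 1, these coefficients are unique and every subgroup appears in both research groups. It therefore makes no difference to the limits whether one conditions on the latter event, as is done in [3].

### 3.2. CLT result and extensions

We take limits along a sequence of finite populations with $n\to\infty$. Let $R_{ik}(t)=G_{ik}\varepsilon_i(t)/\pi_k$ be the scaled residuals, with second moments

$$S^2_{R_k}(t)=\frac{\sum_iR_{ik}^2(t)}{n-1},\qquad S^2_{R_k}(1,0)=\frac{\sum_iR_{ik}(1)R_{ik}(0)}{n-1},\qquad S^2(\tau_k)=\frac{\sum_i(R_{ik}(1)-R_{ik}(0))^2}{n-1}.$$

Their treatment-control difference in means and its variance are

$$\bar D_k=\frac1{n^1}\sum_iT_iR_{ik}(1)-\frac1{n^0}\sum_i(1-T_i)R_{ik}(0), \tag{3}$$

$$\sigma_k^2=\operatorname{Var}(\bar D_k)=\frac{S^2_{R_k}(1)}{n^1}+\frac{S^2_{R_k}(0)}{n^0}-\frac{S^2(\tau_k)}{n}. \tag{4}$$

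Finally, let $M=\max_{i,t}|\varepsilon_i(t)|$ be the largest residual.

**Theorem 1.** Assume (C1), (C2), and the following for all $k$ and $t\in\{1,0\}$:

(C3) $\sigma_k>0$ and $\max_iR_{ik}^2(t)\big/\big[(n^t)^2\sigma_k^2\big]\to0$.

(C4) $p\to p^*\in(0,1)$.

(C5) $\pi_k\to\pi_k^*>0$.

(C8′) $S^2_{R_k}(t)$ and $S^2_{R_k}(1,0)$ have finite limits.

Then $n\sigma_k^2$ has a finite limit $\omega_k^2\ge0$, and:

(a) $\hat\tau_k^x-\tau_k\xrightarrow{p}0$ and $\sqrt n\,(\hat\tau_k^x-\tau_k)\xrightarrow{d}N(0,\omega_k^2)$.

(b) If $\omega_k>0$, then

$$\frac{\hat\tau_k^x-\tau_k}{\sqrt{\operatorname{Var}(\bar D_k)}}\xrightarrow{d}N(0,1). \tag{5}$$

When $\omega_k=0$, (5) still holds if $K=1$, if $V=0$, or if $M/(n\sigma_k)\to0$.

*Remark 1.* Theorem 1 drops the following conditions of [3]:

- (C6), which asks that the variance of the observed subgroup shares vanish.
- (C7), which asks, for each covariate $v$, that the largest value of $G_{ik}\tilde x_{iv}^2$ be $o(n)$ times the average value.
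- The part of (C8) not in (C8′), which asks for convergence of the subgroup covariance matrices of the covariates, and of the means and variances of $G_{ik}\tilde{\mathbf x}_i'Y_i(t)$.

The proof in [3] also uses two side conditions: the means $\bar Y_k(t)$ converge, and $n^{-1}\sum_i\tilde{\mathbf x}_i'\tilde{\mathbf x}_i$ has an invertible limit. Theorem 1 needs neither.

*Remark 2.* Positivity of $\omega_k$ is not listed in [3], but it is used in Section A.2.3 there, where an $o_p(n^{-1/2})$ error is discarded from a statistic that is divided by $\sigma_k$. Section 4 shows that (5) does not follow from the listed conditions alone.

*Remark 3.* If all of (C8) and the two side conditions are assumed, our proof gives (5) whenever $n\sigma_k\to\infty$. This holds as soon as $S^2_{R_k}(1)$ or $S^2_{R_k}(0)$ has a positive limit (Supplement B.1). Thus, in the setting of [3], (5) can fail only for a subgroup whose residual variances both vanish.

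*Remark 4.* The same proof shows that the standardized subgroup estimators are jointly normal and independent in the limit. This recovers Corollary 1 of [3] (Supplement A.3).

## 4. An example with a degenerate variance

Let $n$ be a multiple of 8, with $p=1/2$, two subgroups of size $n/2$, and one covariate $x_i$. Give each person a pair $(x_i,s_i)\in\{-1,1\}^2$, with the four pairs equally frequent in each subgroup. For $t\in\{1,0\}$, set

$$Y_i(t)=\frac{s_i}{\sqrt{8n}}\ \text{ in Subgroup 1},\qquad Y_i(t)=t\,s_i\ \text{ in Subgroup 2}. \tag{6}$$

**Result 1.** These populations satisfy (C1)–(C8) of [3] and both side conditions. However,

$$\frac{\hat\tau_1^x-\tau_1}{\sqrt{\operatorname{Var}(\bar D_1)}}\xrightarrow{d}Z_0-Z_1Z_2,$$

where $Z_0,Z_1,Z_2$ are independent standard normals. This limit has variance 2, so (5) fails.

The calculation is in Supplement B.2. The shared slope carries noise from Subgroup 2 into Subgroup 1, whose own outcomes barely vary. In this example $M=1$ and $n\sigma_1\to1$. Hence the condition $M/(n\sigma_k)\to0$ cannot be relaxed to boundedness, and the condition $n\sigma_k\to\infty$ in Remark 3 cannot be relaxed to a positive lower bound.

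## 5. Conclusions

The subgroup CLT reduces to the approximation $\hat\tau_k^x-\tau_k=\bar D_k+O_p(M/n)$, which holds for arbitrary outcomes and any fixed number of arbitrary covariates. This approximation replaces the separate analyses of the ratio means, covariate means, and estimated slopes. It also shows where the result stops: with pooled slopes, the variation in one subgroup must not be swamped by the residuals of another.

## References

[1] Neyman J. On the application of probability theory to agricultural experiments: essay on principles, Section 9 (1923). Translated in Stat Sci. 1990;5:465–472.

[2] Rubin DB. Estimating causal effects of treatments in randomized and nonrandomized studies. J Educ Psychol. 1974;66:688–701.

[3] Schochet PZ. Design-based RCT estimators and central limit theorems for baseline subgroup and related analyses. arXiv:2310.08726, 2023. Published in J Causal Inference, 2024, doi:10.1515/jci-2023-0056. All statements and labels cited here refer to the arXiv version.

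[4] Freedman DA. On regression adjustments in experiments with several treatments. Ann Appl Stat. 2008;2:176–196.

[5] Lin W. Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. Ann Appl Stat. 2013;7:295–318.

[6] Li X, Ding P. General forms of finite population central limit theorems with applications to causal inference. J Am Stat Assoc. 2017;112:1759–1769.

[7] Schochet PZ, Pashley NE, Miratrix LW, Kautz T. Design-based ratio estimators and central limit theorems for clustered, blocked RCTs. J Am Stat Assoc. 2022;117:2135–2146.

[8] Scott A, Wu CF. On the asymptotic distribution of ratio and regression estimators. J Am Stat Assoc. 1981;76:98–102.

[9] Frisch R, Waugh FV. Partial time regressions as compared with individual trends. Econometrica. 1933;1:387–401.

[10] Lovell MC. Seasonal adjustment of economic time series and multiple regression analysis. J Am Stat Assoc. 1963;58:993–1010.

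[11] Abadie A, Athey S, Imbens GW, Wooldridge JM. Sampling-based versus design-based uncertainty in regression analysis. Econometrica. 2020;88:265–296.

[12] Zhao A, Ding P. Covariate-adjusted Fisher randomization tests for the average treatment effect. J Econometrics. 2021;225:278–294.

[13] Hájek J. Limiting distributions in simple random sampling from a finite population. Publ Math Inst Hung Acad Sci. 1960;5:361–374.

[14] Erdős P, Rényi A. On the central limit theorem for samples from a finite population. Publ Math Inst Hung Acad Sci. 1959;4:49–61.

[15] Lei L, Ding P. Regression adjustment in completely randomized experiments with a diverging number of covariates. Biometrika. 2021;108:815–828.

[16] Billingsley P. Probability and Measure. 3rd ed. New York: Wiley; 1995.

---

# Supplementary Materials

## A. Proof of Theorem 1

We first treat weighted sums of the treatment indicators and then reduce the estimator to such a sum. We use the following case of Lindeberg's theorem [16, Theorem 27.2]. Suppose that, for each $n$, the variables $X_{n1},\dots,X_{nn}$ are independent with mean zero and $|X_{ni}|\le\eta_n$. If $\eta_n\to0$ and $\sum_i\operatorname{Var}(X_{ni})\to1$, then $\sum_iX_{ni}\xrightarrow{d}N(0,1)$.

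### A.1. Weighted sums of treatment indicators

**Lemma A1.** Assume (C2) and (C4). Let $L=\sum_ic_i\tilde T_i$, where the $c_i$ are constants that may depend on $n$, with mean $\bar c$.

(i) $E(L^2)=\frac{n}{n-1}\,pq\sum_i(c_i-\bar c)^2\le\sum_ic_i^2$.

(ii) If $\bar c=0$, $E(L^2)\to1$, and $\max_i|c_i|\to0$, then $L\xrightarrow{d}N(0,1)$.

*Proof.* Because $\sum_i\tilde T_i=0$, centering the $c_i$ does not change $L$, so suppose $\bar c=0$. Then $\sum_{i\ne j}c_ic_j=-\sum_ic_i^2$, and any bounded exchangeable variables $\xi_1,\dots,\xi_n$ satisfy

$$E\Big(\sum_ic_i\xi_i\Big)^2=\big[E(\xi_1^2)-E(\xi_1\xi_2)\big]\sum_ic_i^2. \tag{A.1}$$

For $\xi_i=T_i$, the bracket is $p-p\frac{np-1}{n-1}=\frac{n}{n-1}pq\le1$. This gives (i).

For (ii), draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, and generate the assignment by treating the $n^1$ persons with the smallest values. Let $T_i^*=1(U_i\le p)$ and $\xi_i=T_i-T_i^*$. The $\xi_i$ are exchangeable. The sets $\{i:T_i=1\}$ and $\{i:T_i^*=1\}$ are nested, so the nonzero $\xi_i$ have a common sign. Hence $\xi_1\xi_2\ge0$ and

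$$nE(\xi_1^2)=E\Big|\sum_iT_i^*-np\Big|\le\sqrt{npq}.$$

By (i), $pq\sum_ic_i^2\to1$, so (A.1) gives $\sum_ic_i\xi_i\xrightarrow{p}0$. Thus $L=\sum_ic_i(T_i^*-p)+o_p(1)$, and Lindeberg's theorem applies to this sum of independent terms. ∎

### A.2. Reducing the estimator to a weighted sum

Define the constants

$$a_i=q\varepsilon_i(1)+p\varepsilon_i(0),\qquad b_i=p\varepsilon_i(1)+q\varepsilon_i(0),\qquad \delta_i=\varepsilon_i(1)-\varepsilon_i(0),$$

each of which sums to zero within subgroups. Checking the cases $T_i=1$ and $T_i=0$ gives

$$e_i=b_i+\delta_i\tilde T_i,\qquad \tilde T_ie_i=pq\,\delta_i+a_i\tilde T_i,\qquad \tilde T_i^2=pq+(q-p)\tilde T_i. \tag{A.2}$$

Therefore (3) can be written as

$$\bar D_k=\frac{1}{n_kpq}\sum_iG_{ik}\tilde T_ie_i=\frac{1}{n_kpq}\sum_iG_{ik}a_i\tilde T_i. \tag{A.3}$$

Since $a_i^2/(pq)=\varepsilon_i^2(1)/p+\varepsilon_i^2(0)/q-\delta_i^2$, Lemma A1(i) confirms the variance formula (4).

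**Lemma A2.** Under (C1), (C2), (C4), and (C5), the estimators $\hat\tau_k^x$ are unique with probability tending to 1, and

$$\hat\tau_k^x-\tau_k=\bar D_k+O_p(M/n).$$

*Proof.* Let $\mathbf W$ be the $n\times K$ matrix with entries $G_{ik}\tilde T_i$, and let $\boldsymbol\Lambda=pq\operatorname{diag}(n_1,\dots,n_K)$. In vector form, (A.3) says that $\mathbf W'\mathbf e=\boldsymbol\Lambda\bar{\mathbf D}$.

Let $\mathbf H$ be the orthogonal projection onto the span of the subgroup indicators and covariates. This matrix is nonrandom, and its trace is at most $K+V$. Also $\mathbf H\mathbf b=\mathbf 0$, because $\mathbf b$ is the residual from regressing $pY_i(1)+qY_i(0)$ on those variables.

Minimizing first over the intercepts and slopes shows that $\hat{\boldsymbol\tau}^x$ minimizes $\|(\mathbf I-\mathbf H)(\mathbf y-\mathbf W\mathbf u)\|^2$ over $\mathbf u$. By (2), $(\mathbf I-\mathbf H)\mathbf y=(\mathbf I-\mathbf H)(\mathbf W\boldsymbol\tau+\mathbf e)$. The normal equations are therefore

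$$\mathbf A(\hat{\boldsymbol\tau}^x-\boldsymbol\tau)=\boldsymbol\Lambda\bar{\mathbf D}-(\mathbf{HW})'(\mathbf{He}),\qquad\text{where }\mathbf A=\mathbf W'\mathbf W-(\mathbf{HW})'(\mathbf{HW}). \tag{A.4}$$

Let $\mathbf z$ have entries $c_i\tilde T_i$ for any constants $c_i$. Applying Lemma A1(i) to each coordinate of $\mathbf{Hz}$, and using $\mathbf H'\mathbf H=\mathbf H$, we obtain

$$E\|\mathbf{Hz}\|^2\le\sum_j\sum_iH_{ji}^2c_i^2=\sum_iH_{ii}c_i^2\le(K+V)\max_ic_i^2. \tag{A.5}$$

Taking $c_i=G_{ik}$ gives $\|\mathbf{HW}\|=O_p(1)$. Taking $c_i=\delta_i$ gives $\|\mathbf{He}\|=O_p(M)$, by (A.2) and $\mathbf{Hb}=\mathbf 0$.

The matrix $\mathbf W'\mathbf W$ is diagonal, with entries $n_kpq+(q-p)\sum_iG_{ik}\tilde T_i$ by (A.2). Lemma A1(i), applied to these sums and to (A.3), yields

$$\mathbf A=\boldsymbol\Lambda+O_p(\sqrt n),\qquad \bar{\mathbf D}=O_p(M/\sqrt n).$$

By (C4) and (C5), $\boldsymbol\Lambda/n$ has an invertible limit. So $\mathbf A$ is invertible with probability tending to 1, and $\mathbf A^{-1}=O_p(1/n)$. On this event, (A.4) gives

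$$\hat{\boldsymbol\tau}^x-\boldsymbol\tau-\bar{\mathbf D}=\mathbf A^{-1}\big[(\boldsymbol\Lambda-\mathbf A)\bar{\mathbf D}-(\mathbf{HW})'(\mathbf{He})\big], \tag{A.6}$$

and both terms in the bracket are $O_p(M)$. ∎

If a subgroup lies entirely in one research group, its column of $(\mathbf I-\mathbf H)\mathbf W$ is zero and $\mathbf A$ is singular. That event therefore has probability tending to 0, as claimed in Section 3.1.

### A.3. Proof of consistency and the CLT

By (4), $n\sigma_k^2=\frac qpS^2_{R_k}(1)+\frac pqS^2_{R_k}(0)+2S^2_{R_k}(1,0)$, which converges by (C4) and (C8′). Let $M_k=\max_{i,t}G_{ik}|\varepsilon_i(t)|$. Condition (C3) gives

$$M_k=o(n\sigma_k),\qquad\text{and hence}\qquad M=\max_kM_k=o(\sqrt n). \tag{A.7}$$

By (A.3), $\bar D_k/\sigma_k=\sum_ic_{ik}\tilde T_i$ with $c_{ik}=G_{ik}a_i/(n_kpq\,\sigma_k)$. This sum has variance 1. Its weights sum to zero, and $\max_i|c_{ik}|\le M_k/(n_kpq\,\sigma_k)\to0$. Lemma A1(ii) therefore gives

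$$\bar D_k/\sigma_k\xrightarrow{d}N(0,1). \tag{A.8}$$

By Lemma A2 and (A.7), $\hat\tau_k^x-\tau_k=\bar D_k+o_p(n^{-1/2})$. Together with (A.8), this proves (a).

Lemma A2 and (A.8) also give (5) whenever $M=o(n\sigma_k)$. By (A.7), this holds if $\omega_k>0$ or $K=1$. If $V=0$, then $\hat\tau_k^x$, $\tau_k$, and $\bar D_k$ involve only the outcomes of subgroup $k$. We may then set all other outcomes to zero when applying Lemma A2, which replaces $M$ by $M_k=o(n\sigma_k)$. This proves (b). ∎

**Corollary 1.** If every subgroup meets one of the conditions in Theorem 1(b), then the vector with entries $(\hat\tau_k^x-\tau_k)/\sigma_k$ converges in distribution to $N(\mathbf 0,\mathbf I_K)$.

*Proof.* Each entry equals $\bar D_k/\sigma_k+o_p(1)$. For a fixed unit vector $\mathbf u$, the sum $\sum_ku_k\bar D_k/\sigma_k$ has weights $\sum_ku_kc_{ik}$, which sum to zero and tend to zero uniformly. The subgroups are disjoint, so Lemma A1(i) gives this sum variance $\sum_ku_k^2=1$. Apply Lemma A1(ii) and the Cramér–Wold device. ∎

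## B. Details for the degenerate case

### B.1. Proof of Remark 3

If $n^{-1}\sum_i\tilde{\mathbf x}_i'\tilde{\mathbf x}_i$ has an invertible limit, there is a constant $C$ such that, for large $n$ and $i$ in subgroup $k$,

$$H_{ii}=\frac1{n_k}+\tilde{\mathbf x}_i\Big(\sum_j\tilde{\mathbf x}_j'\tilde{\mathbf x}_j\Big)^{-1}\tilde{\mathbf x}_i'\le\frac Cn\big(1+\|\tilde{\mathbf x}_i\|^2\big).$$

Condition (C8) bounds the population averages of $\delta_i^2$, $\|\tilde{\mathbf x}_i\|^2$, and $\|\tilde{\mathbf x}_i\|^2Y_i^2(t)$. Moreover, $\delta_i=Y_i(1)-Y_i(0)-\tau_k$, and $\tau_k$ is bounded because the means converge. Thus $\sum_iH_{ii}\delta_i^2=O(1)$, and (A.5) gives $\|\mathbf{He}\|=O_p(1)$.

Since $\bar{\mathbf D}=O_p(n^{-1/2})$, the right side of (A.6) is $O_p(1/n)$. So (5) follows from (A.8) if $n\sigma_k\to\infty$. Finally, if $S^2_{R_k}(t)$ has a positive limit, then $M_k$ is bounded away from zero, and (A.7) forces $n\sigma_k\to\infty$. ∎

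### B.2. Proof of Result 1

The variables $x_i$, $s_i$, and $x_is_i$ sum to zero in each subgroup. Hence $\beta=0$, $\tau_1=\tau_2=0$, and $\varepsilon_i(t)=Y_i(t)$. Formula (4) gives

$$\sigma_1^2=\frac1{n(n-1)},\qquad\sigma_2^2=\frac2{n-1}.$$

Each ratio in (C3) is at most $8/n$. Conditions (C4)–(C7) hold because $p=\pi_k=1/2$ and $x_i^2=1$. Condition (C8) holds because the population consists of eight equal-sized types, each with a convergent value of $(x_i,Y_i(1),Y_i(0))$. The side conditions hold because $\bar Y_k(t)=0$ and $n^{-1}\sum_ix_i^2=1$.

Define

$$(Z_{n0},Z_{n1},Z_{n2})=\sqrt{8/n}\,\sum_i\big(G_{i1}s_i,\ G_{i1}x_i,\ G_{i2}x_is_i\big)\tilde T_i.$$

The three weight vectors are orthogonal, each sums to zero, and each $Z_{nj}$ has variance $n/(n-1)$. By Lemma A1 and the Cramér–Wold device, this vector converges in distribution to $(Z_0,Z_1,Z_2)$.

By (A.3), $\bar D_1=Z_{n0}/n$. Also $\delta_j=G_{j2}s_j$, and $H_{ij}=x_ix_j/n$ when $i$ and $j$ are in different subgroups. The first row of (A.4) is therefore

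$$A_{11}\hat\tau_1^x+A_{12}\hat\tau_2^x=\tfrac18\,(Z_{n0}-Z_{n1}Z_{n2}).$$

Here $A_{11}/n\xrightarrow{p}1/8$, and $A_{12}=O_p(1)$ because $\mathbf W'\mathbf W$ is diagonal. Theorem 1(a) gives $\hat\tau_2^x\xrightarrow{p}0$. It follows that $n\hat\tau_1^x\xrightarrow{d}Z_0-Z_1Z_2$, which proves the result because $n\sigma_1\to1$. ∎
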